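\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}

\title{Limits of uncertainty quantification for learned ISTA:\\
the hitrate on the support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debiasing equips unrolled networks such as LISTA with confidence intervals. A basic measure of their quality is the hitrate on the support, the fraction of the nonzero entries of the signal that they contain. We show that guaranteeing this hitrate costs one logarithm more than sparse recovery. Let $L=\log(N/s)\to\infty$ and $m\ge s\ge L^{24}$, and fix an $m\times N$ matrix with normalized columns that satisfies an upper restricted isometry bound of order $s^{2/3}$. If $m=O(sL^2)$, no method attains the nominal hitrate for all $s$-sparse signals with intervals of the usual radius. If $m=o(sL^2)$, the worst-case hitrate tends to zero. The hard signal distribution depends on the matrix, and it remains hard for methods trained on it. For Gaussian matrices the threshold is sharp: a debiased LISTA with explicit weights attains the nominal hitrate for all bounded signals with between $s/2$ and $s$ nonzero entries as soon as $m/(sL^2)\to\infty$.
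\end{abstract}

\section{Introduction}
Learned reconstruction methods for inverse problems are most useful when their output comes with error bars. Unrolled networks are natural candidates for such guarantees, because they stay close to algorithms that are well understood. The prototype is the learned ISTA (LISTA) \cite{gregor,chen}. Hoppe, Mayrink Verdun, Laus, Krahmer and Rauhut \cite{hoppe} carried the debiasing step of the LASSO \cite{zhang,geer} over to this network. They proposed an interval of radius proportional to $\sigma/\sqrt m$ for each entry of the signal, where $\sigma$ is the noise level and $m$ the number of measurements.

They evaluate these intervals by two numbers: the hitrate $h$ over all entries and the hitrate $h_S$ over the support. In their experiments $h$ always exceeds the nominal level $0.95$, while $h_S$ can be as low as $0.843$. They name three possible remedies, namely more measurements, more training samples and more layers.

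This raises the question of how many measurements $h_S$ requires when training and architecture are unrestricted. A LISTA network is trained for one matrix and then applied to many signals. We therefore keep the matrix fixed and ask for a guarantee that holds for all sparse signals. Since $h_S$ is an average and tolerates a constant fraction of misses, one might expect the recovery rate $m\asymp s\log(N/s)$ to be the answer. It is not.

\textbf{Our contribution:}
We prove a lower bound for every method and for every matrix with normalized columns that satisfies a weak restricted isometry condition. It holds for $m\ge s\ge\log^{24}(N/s)$ and is informative as $N/s\to\infty$. On a suitable signal distribution, most entries of the support suffer from an additional noise of size
\[
 \frac{\sigma}{\sqrt m}\cdot\sqrt{\frac sm}\,\log\frac Ns ,
\]
up to a constant factor. Hence intervals of the usual radius need $m\gg s\log^2(N/s)$. For Gaussian matrices, LISTA matches this bound. To our knowledge, this is the first lower bound that separates coverage averaged over the support from sparse recovery for a fixed, known matrix.

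Section~\ref{sec:background} fixes the setting and reviews earlier work. Section~\ref{sec:lower} states the lower bound and Section~\ref{sec:ci} derives its consequences for confidence intervals. Section~\ref{sec:lista} gives the matching guarantee for LISTA. The lower bound is proved in Section~\ref{sec:proof}.

\section{Background and related work}\label{sec:background}

\subsection{Sparse recovery}
We observe
\begin{equation}\label{eq:model}
 b=Ax^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_{m\times m}),
\end{equation}
where $A\in\R^{m\times N}$ and $\sigma>0$ are known. We write $\hat\Sigma=A^TA/m$, $S=\supp(x^*)$ and
\[
 L=\log(N/s),\qquad \X=\{x\in\R^N:\ s/2\le\|x\|_0\le s,\ \|x\|_2\le B\}.
\]
The restricted isometry constant $\delta_d$ of $A/\sqrt m$ is the largest operator norm of a principal $d\times d$ submatrix of $\hat\Sigma-I$. For a Gaussian matrix, of the order of $sL$ rows make $\delta_{3s}$ a small constant, which gives stable recovery of all $s$-sparse signals \cite[Chapters 6 and 9]{foucart}. The letter $C$ denotes absolute constants that may change from line to line.

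\subsection{Debiased LISTA and its hitrates}
Let $\mathcal S_\lambda$ denote soft thresholding. LISTA with coupled weights \cite{chen} and its debiased iterate \cite{hoppe} are
\begin{equation}\label{eq:lista}
 x^{k+1}=\mathcal S_{\lambda^k}\big(x^k+(W^k)^T(b-Ax^k)\big),\qquad
 x_u^k=x^k+\tfrac1mA^T(b-Ax^k),
\end{equation}
with $x^0=0$. More generally, a \emph{method} is any measurable map $f:\R^m\to\R^N$. It may depend on $A$, $\sigma$, $s$ and $B$. Given $r>0$, its intervals and hitrates are
\[
 J_i=\Big[f_i(b)-\frac{r\sigma}{\sqrt m},\,f_i(b)+\frac{r\sigma}{\sqrt m}\Big],\qquad
 h=\frac1N\sum_{i\in[N]}\mathbf 1_{\{x_i^*\in J_i\}},\qquad
 h_S=\frac1{|S|}\sum_{i\in S}\mathbf 1_{\{x_i^*\in J_i\}}.
\]
Let $\Phi$ be the standard normal distribution function and $p(r)=2\Phi(r)-1$. When $\hat\Sigma_{ii}=1$, the intervals of \cite{hoppe} correspond to $f(b)=x_u^k$ and $r=r_\alpha:=\Phi^{-1}(1-\alpha/2)$, so that $p(r_\alpha)=1-\alpha$. We write $\E_{x^*}$ for the expectation over the noise, with $A$ and $x^*$ fixed.

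\subsection{Known guarantees and known limits}
Suppose that $A$ is Gaussian with known covariance and is drawn independently of the signal. Then the debiased LASSO is asymptotically normal for $m\gg s\log^2N$ \cite{javanmard}. With a degrees-of-freedom adjustment, $m\gg sL$ suffices \cite{bellec}. In that model the second logarithm can therefore be removed. We show that it returns when one matrix has to serve all signals.

Three lower bounds are close to ours. Cai and Guo \cite{cai} show that an honest interval for one coordinate has length at least of order $m^{-1/2}+s\log N/m$, for polynomial sparsity below $\sqrt N$ and a random design with \emph{unknown} covariance. Chen, Li, Tian and Zhu \cite{cltz} show that $\ell_\infty$ recovery needs $m\gtrsim s^2$ when both signal and noise may depend on the matrix. These two results concern a single coordinate, fixed or worst, and one coordinate has no effect on the limit of $h_S$. Cand\`es and Davenport \cite{candes} bound the squared $\ell_2$ error from below by a multiple of $\sigma^2sL/m$ for every matrix with normalized columns. This does not restrict $h_S$ either, because a dense estimator can be accurate on $S$ and have a large total error.

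Our proof borrows from \cite{cai} the idea of an undetectable sparse vector that is aligned with the design. Sparse priors below the detection level go back to Ingster \cite{ingster}, and comparing Gaussian mixtures by cancelling low-order terms is also classical, see \cite{cailow}. The new ingredient is a Poisson prior, built from the given matrix, that imitates independent perturbations of order $s$ entries at once.

\section{A lower bound for every method}\label{sec:lower}
We assume that
\begin{equation}\label{eq:A}
 \hat\Sigma_{ii}\le1\ \text{ for all } i,\qquad
 \|Ax\|_2^2\le2m\|x\|_2^2\ \text{ whenever }\|x\|_0\le\lceil s^{2/3}\rceil .
\end{equation}
Every matrix with normalized columns and $\delta_s\le1$ satisfies \eqref{eq:A}.

\begin{theorem}\label{thm:main}
Let $L\ge2$, $m\ge s\ge L^{24}$, $B\ge\sigma L^2\sqrt{s/m}$ and $\eta\in[1/L,1/2]$, and let $A$ satisfy \eqref{eq:A}. Then there is a probability distribution $\mathcal D$ on $\X$ such that, for every method $f$ and every $r>0$,
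\begin{equation}\label{eq:main}
 \E_{x^*\sim\mathcal D}\,\E_{x^*}h_S\ \le\ (1-\eta)\,
 p\bigg(\frac{r}{\sqrt{1+c\,\eta^2sL^2/m}}\bigg)+\eta\,p(r)+\frac{C}{\sqrt L},
\end{equation}
where $c=1/3000$ and $C$ is an absolute constant.
\end{theorem}

The distribution $\mathcal D$ depends on $A$, but not on the method. Conditioning on the training data shows that \eqref{eq:main} holds for any network trained on any number of independent samples, even if these come from $\mathcal D$ itself.

The size of the effect has a simple explanation. An entry of size $\sigma\sqrt{L/m}$, times a small constant, cannot be located in the noise. There is also enough freedom to place it on a column whose correlation with a prescribed direction is about $\sqrt{L/m}$. Each of these two facts contributes a factor $\sqrt L$. Together, $\eta s$ such entries imitate a change of the signal of norm about $\eta sL\sigma/m$. Spread over the remaining $(1-\eta)s$ entries, this is the additional noise in \eqref{eq:main}.

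The theorem covers the bounded orthonormal systems of \cite{hoppe}. If the rows of $A$ are i.i.d.\ and isotropic with entries bounded by $K$, then $m\ge CK^2\delta^{-2}d\log^4N$ gives $\delta_d\le\delta$ with probability at least $1-N^{-\log^3N}$ \cite[Theorem 12.31]{foucart}. Take $d=\lceil s^{2/3}\rceil$, fixed $K$ and $m\ge s\ge\log^{24}N$. Then \eqref{eq:A} holds with probability tending to one, after $A$ is rescaled by a factor $1+o(1)$. Hadamard matrices need no rescaling. For them, however, uniform recovery is already known to need of the order of $sL\log s$ random rows in a wide range of $s$ \cite{blasiok}. Theorem~\ref{thm:main} shows an obstruction that persists when recovery works at the optimal rate.

\section{Uncertainty quantification: measurements and radii}\label{sec:ci}

\begin{corollary}\label{cor:lower}
Fix $\alpha\in(0,1)$. Consider a sequence of problems with $L\to\infty$ that satisfy the assumptions of Theorem~\ref{thm:main}, and any sequence of methods.
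\begin{enumerate}
\item[(a)] If $m=O(sL^2)$ and $r=r_\alpha$, then $\limsup\,\inf_{x^*\in\X}\E_{x^*}h_S<1-\alpha$.
\item[(b)] If $m=o(sL^2)$ and $r$ is any constant, then $\inf_{x^*\in\X}\E_{x^*}h_S\to0$.
\item[(c)] Let the intervals have data-dependent radii $r_i(b)\sigma/\sqrt m$, and suppose that $\E_{x^*}h_S\ge1-\alpha$ for all $x^*\in\X$. Then there is $c_\alpha>0$, depending only on $\alpha$, such that for all large $L$
\[
 \sup_{x^*\in\X}\E_{x^*}\frac1{|S|}\sum_{i\in S}r_i(b)\ \ge\ c_\alpha\big(1+L\sqrt{s/m}\big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $\eta=1/2$ in \eqref{eq:main}. For (b), take $\eta=(m/(sL^2))^{1/4}$. Then $\eta\ge L^{-1/2}$, $\eta\to0$ and $\eta^2sL^2/m\to\infty$.

For (c), take $\eta=(1-\alpha)/4$ and choose $r$ with $p\big(r/\sqrt{1+c\eta^2sL^2/m}\big)=\eta$. Let $\bar r$ be the supremum in the statement. If the $i$-th interval contains $x_i^*$, then either its midpoint is within $r\sigma/\sqrt m$ of $x_i^*$, or $r_i(b)>r$. Applying \eqref{eq:main} to the midpoints and Markov's inequality to the radii gives $1-\alpha\le2\eta+C/\sqrt L+\bar r/r$. Thus $\bar r\ge\eta r$ for large $L$.
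\end{proof}

Part (c) applies in particular to radii calibrated on data, such as those of \cite{hoppe24}.

We can now say how far the condition in \cite{hoppe} could be relaxed. There, the remainder in $\sqrt m(x_u^k-x^*)$ is bounded by $4K\sqrt{\log N}\,\|x^k-x^*\|_2$, with high probability over $A$ for a given signal. At the optimal error level $\sigma\sqrt{sL/m}$, this quantity is $o(\sigma)$ precisely when $m\gg sL\log N$. If $s\le N^{1-\epsilon}$ for a fixed $\epsilon>0$, that condition is equivalent to $m\gg sL^2$. By Corollary~\ref{cor:lower}, no method can weaken it in a guarantee for all signals, even if only $h_S$ is to be controlled. We do not use the remainder bound of \cite{hoppe} in what follows.

\section{Attaining the bound with LISTA}\label{sec:lista}
The upper bound follows from a standard contraction argument for thresholding iterations, compare \cite{blumensath,chen}. We include it to show that Theorem~\ref{thm:main} is sharp. Like the convergence theorem of \cite{chen}, it exhibits good parameters and makes no claim that training finds them.

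\begin{theorem}\label{thm:upper}
Let $L\ge2$, $B<\infty$, $\hat\Sigma_{ii}=1$ for all $i$, and $\delta:=\delta_{3s}\le1/6$. Run \eqref{eq:lista} with
\[
 W^k=\frac Am,\qquad \lambda^k=10\sigma\sqrt{\frac Lm}+\frac{2^{-k}B}{6\sqrt s},
\]
and let $f(b)=x_u^k$ for a depth $k$ with $2^{-k}B\le\sigma\sqrt{sL/m}$. Then, for all $x^*\in\X$ and $0<t<r$,
\[
 p(r-t)-\Delta\le\E_{x^*}h_S\le p(r+t)+\Delta,\qquad \Delta=\frac{2000\,\delta^2L}{t^2}+e^{-sL}.
\]
The same inequalities hold for $h$ with $\Delta=9000\,\|\hat\Sigma\|_{2\to2}\,sL/(Nt^2)+e^{-sL}$.
\end{theorem}

\begin{proof}
Measure $b$ in units of $\sigma$, and measure signals, thresholds and $B$ in units of $\sigma/\sqrt m$. Then $A$ has unit columns, $\hat\Sigma=A^TA$ and $\varepsilon$ is standard normal. Let $\|v\|_{(s)}$ be the $\ell_2$ norm of the $s$ entries of $v$ that are largest in modulus.

For $|I|=s$, the function $\|A_I^T\varepsilon\|_2$ is $\sqrt2$-Lipschitz in $\varepsilon$ and has mean at most $\sqrt s$. By Gaussian concentration, it exceeds $\sqrt s+\sqrt{12sL}$ with probability at most $e^{-3sL}$. There are at most $e^{2sL}$ sets $I$. Hence $\|A^T\varepsilon\|_{(s)}\le\nu:=5\sqrt{sL}$ with probability at least $1-e^{-sL}$. We work on this event.

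Put $E_k=2^{-k}B+6\nu$, so that $\sqrt s\lambda^k=\nu+E_k/6$. We show by induction that $x^k-x^*$ is $2s$-sparse with norm at most $E_k$. This is clear for $k=0$. If it holds for $k$, then
\[
 v:=x_u^k-x^*=A^T\varepsilon+R,\qquad R:=(I-\hat\Sigma)(x^k-x^*),
\]
satisfies $\|v\|_{(s)}\le\nu+\delta E_k\le\sqrt s\lambda^k$. So fewer than $s$ entries of $v$ exceed $\lambda^k$ in modulus. Since $x^{k+1}=\mathcal S_{\lambda^k}(x^*+v)$, the error outside $S$ is $s$-sparse with norm at most $\|v\|_{(s)}$. The error on $S$ has norm at most $\|v\|_{(s)}+\sqrt s\lambda^k$. The total is at most $3\sqrt s\lambda^k=E_{k+1}$.

At the final depth, $E_k\le31\sqrt{sL}$. Therefore
\[
 \|R_S\|_2\le31\delta\sqrt{sL},\qquad
 \|R\|_2\le\big(1+\sqrt2\|A\|_{2\to2}\big)E_k\le93\sqrt{\|\hat\Sigma\|_{2\to2}\,sL}.
\]
As $|S|\ge s/2$, the fraction of $i\in S$ with $|R_i|>t$ is at most $2000\delta^2L/t^2$. The corresponding fraction of $i\in[N]$ is at most $9000\|\hat\Sigma\|_{2\to2}sL/(Nt^2)$. Both claims follow, because every $(A^T\varepsilon)_i$ is standard normal.
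\end{proof}

\begin{corollary}\label{cor:gauss}
Let $L\to\infty$, $s\ge L^{24}$, $m/(sL)\to\infty$, $m\le N$ and $\sigma L^2\sqrt{s/m}\le B<\infty$. Let $A$ be a Gaussian matrix whose columns are normalized to length $\sqrt m$. On events of probability tending to one, the debiased LISTA of Theorem~\ref{thm:upper} has the following properties.
\begin{enumerate}
\item[(a)] With $r=r_\alpha$, we have $\E_{x^*}h\to1-\alpha$ uniformly on $\X$.
\item[(b)] With $r=r_\alpha$, we have $\E_{x^*}h_S\to1-\alpha$ uniformly on $\X$ if and only if $m/(sL^2)\to\infty$.
\item[(c)] With $r=C_\alpha(1+L\sqrt{s/m})$, we have $\E_{x^*}h_S\ge1-\alpha$ on $\X$ for large $L$. No method achieves this with a radius of smaller order.
\end{enumerate}
\end{corollary}

\begin{proof}
With probability tending to one, $\delta_{3s}\le C\sqrt{sL/m}$ and $\|\hat\Sigma\|_{2\to2}\le CN/m$. Before normalization these are the standard Gaussian estimates \cite[Chapter 9]{foucart}. Normalizing the columns turns $\delta_{3s}$ into at most $2\delta_{3s}/(1-\delta_{3s})$ and changes $\|\hat\Sigma\|_{2\to2}$ by a bounded factor. In particular, \eqref{eq:A} holds.

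Part (a) and the sufficiency in (b) follow from Theorem~\ref{thm:upper} by letting $t\to0$ slowly. For (c), take $r=t+r_{\alpha/3}$, where $t$ is a sufficiently large multiple of $L\sqrt{s/m}$. The negative statements follow from Corollary~\ref{cor:lower}, applied along a subsequence in the case of (b).
\end{proof}

In the window $sL\ll m\ll sL^2$, the same intervals thus have the nominal overall hitrate for every signal in $\X$, while they miss almost the entire support of some of these signals.

\section{Proof of the lower bound}\label{sec:proof}
We use the units from the proof of Theorem~\ref{thm:upper}. The noise is standard normal, the columns $a_1,\dots,a_N$ of $A$ have norm at most one, and $B\ge L^2\sqrt s$. With $d=\lceil s^{2/3}\rceil$, condition \eqref{eq:A} reads
\begin{equation}\label{eq:U}
 \sum_{l\in I}\langle a_l,w\rangle^2\le2\|w\|_2^2\qquad\text{for all }w\in\R^m\text{ and }|I|\le d .
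\end{equation}
We may assume that $L$ exceeds an absolute constant, since \eqref{eq:main} is otherwise trivial. We write $\av$ for the uniform average over an index in $[N]$ or over a pair of such indices. Set
\[
 \tau^2=\frac L8,\qquad \kappa=\frac{\eta s}5,\qquad \zeta=\frac1{sL^3},\qquad
 \beta=\frac{3\kappa\tau^2}{4\sqrt{sm}}=\frac{3}{160}\,\eta L\sqrt{\frac sm}.
\]
Note that $\beta^2\ge c\eta^2sL^2/m$.

\subsection{Choice of the large entries}
Let $F=\av_l a_la_l^T$ and $w_j=(F+\zeta I)^{-1}a_j$. For $T\subset[N]$, put $g_l=(\langle a_l,w_j\rangle)_{j\in T}\in\R^T$.

\begin{lemma}\label{lem:T}
There is a set $T$ of size $\lceil(1-\eta)s\rceil$ with
\[
 \sum_{j\in T}\|a_j-Fw_j\|_2^2\le\frac m{L^3},\qquad
 \av_l\|g_l\|_2^2\le4sm,\qquad
 \av_{l,l'}\langle g_l,g_{l'}\rangle^2\le4s^2mL^3 .
\]
\end{lemma}

\begin{proof}
Let $M=F(F+\zeta I)^{-2}$ and $M_{jj'}=a_j^TMa_{j'}=\av_l\langle a_l,w_j\rangle\langle a_l,w_{j'}\rangle$. The eigenvalues of the $m\times m$ matrices $M$ and $MF$ lie in $[0,1/(4\zeta)]$ and $[0,1]$, respectively. Hence $0\le M_{jj}\le1/(4\zeta)$ and
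\[
 \av_j\|a_j-Fw_j\|_2^2=\zeta^2\tr M\le\frac{\zeta m}4,\quad
 \av_jM_{jj}=\tr(MF)\le m,\quad
 \av_{j,j'}M_{jj'}^2=\tr\big((MF)^2\big)\le m .
\]
The second and third quantities in the lemma equal $\sum_{j\in T}M_{jj}$ and $\sum_{j,j'\in T}M_{jj'}^2$. Draw $T$ uniformly at random. It contains a given index with probability at most $s/N$, and two given distinct indices with probability at most $(s/N)^2$. The three expectations are therefore at most $m/(4L^3)$, $sm$ and $s^2m+sm/(4\zeta)\le s^2mL^3$. By Markov's inequality, each of the three bounds fails with probability at most $1/4$.
\end{proof}

Fix such a set $T$ and define
\[
 \gamma_l=\Big(1+\frac{\|g_l\|_2^2}{sm}\Big)^{1/2},\qquad
 v_l=\frac{g_l}{\gamma_l\sqrt{sm}},\qquad
 \rho_{ll'}=\langle v_l,v_{l'}\rangle,\qquad G_{ll'}=\langle a_l,a_{l'}\rangle .
\]
In averages over pairs we abbreviate $\gamma_l,\gamma_{l'},\rho_{ll'},G_{ll'}$ by $\gamma,\gamma',\rho,G$. We have $\gamma_l\ge1$ and $\|v_l\|_2\le1$. Lemma~\ref{lem:T} and $m\ge s$ give
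\begin{equation}\label{eq:moments}
 \av\gamma^2\le5,\qquad \av(\gamma\gamma'\rho)^2\le4L^3/s .
\end{equation}

\begin{lemma}\label{lem:kernel}
We have
\begin{align}
 \av\,\gamma\gamma'\big(\cosh(\tau^2\rho)-1\big)&\le C/L,\label{eq:k1}\\
 \av\,\gamma\gamma'|\rho||G|\,\big(\cosh(\tau^2|\rho|+\tau^2|G|)-1\big)&\le C/(sL^3).\label{eq:k2}
\end{align}
\end{lemma}

\begin{proof}
Call a pair $(l,l')$ \emph{far} if $|G|\le\sqrt2s^{-1/3}$ and $|\rho|\le3L^3s^{-1/6}$, and \emph{close} otherwise. We first show that close pairs are rare.

By \eqref{eq:U}, for any $w$ fewer than $d$ indices $l$ satisfy $|\langle a_l,w\rangle|>\sqrt{2/d}\,\|w\|_2$. Fix $l'$ and apply this to $a_{l'}$ and to
\[
 w=(F+\zeta I)^{-1}A_Tv_{l'}/\sqrt{sm},\qquad\text{for which }\langle a_l,w\rangle=\gamma_l\rho_{ll'} .
\]
Splitting $T$ into blocks of size at most $d$ gives $\|A_T\|_{2\to2}^2\le2\lceil s/d\rceil\le4s/d$. So $\|w\|_2\le2L^3\sqrt{s/d}$, and $\sqrt{2/d}\,\|w\|_2\le3L^3s^{-1/6}$. Thus each $l'$ belongs to fewer than $2d$ close pairs $(l,l')$. Using \eqref{eq:U} once more,
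\[
 \av\mathbf 1_{\rm close}\le2d/N,\qquad \av G^2\mathbf 1_{\rm close}\le4/N .
\]

\emph{Close pairs.} By convexity, $\cosh(\tau^2\rho)-1\le|\rho|e^{\tau^2}$. By Cauchy--Schwarz and \eqref{eq:moments}, the close pairs contribute to \eqref{eq:k1} at most
\[
 e^{\tau^2}(4L^3/s)^{1/2}(2d/N)^{1/2}\le3L^{3/2}e^{-3L/8}.
\]
In the same way, and using $N=se^L$, they contribute to \eqref{eq:k2} at most
\[
 e^{2\tau^2}(4L^3/s)^{1/2}(4/N)^{1/2}=4L^{3/2}e^{-L/4}/s .
\]

\emph{Far pairs.} Here $\tau^2(|\rho|+|G|)\le1$, because $s\ge L^{24}$. We use $\cosh t-1\le t^2$ for $|t|\le1$. The contribution to \eqref{eq:k1} is at most $\tau^4\cdot4L^3/s\le L^5/s$. The contribution to \eqref{eq:k2} is at most
\[
 2\tau^4\av\gamma\gamma'\big(|\rho|^3|G|+|\rho||G|^3\big)\mathbf 1_{\rm far}
 \le CL^2\Big(\frac{L^3}{s}\cdot\frac{L^3}{s^{1/6}}\cdot\frac1{s^{1/3}}
 +\frac{L^{3/2}}{s^{1/2}}\cdot\frac1s\Big)
 \le\frac{CL^8}{s^{3/2}}\le\frac C{sL^4}.\qedhere
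\]
\end{proof}

\subsection{The signal distribution}
Write $\mathcal E_z(v)=\exp(\langle v,z\rangle-\|v\|_2^2/2)$. For standard normal $z$ we have
\begin{equation}\label{eq:wick}
 \E\,\mathcal E_z(v)=1,\qquad
 \E\,\mathcal E_z(v)\mathcal E_z(v')=e^{\langle v,v'\rangle},\qquad
 \E\,\mathcal E_z(v)\langle v',z\rangle=\langle v,v'\rangle .
\end{equation}
Let $\theta\sim\mathcal N(0,I_T)$. Given $\theta$, and independently for each $l\in[N]$ and each sign $\chi\in\{\pm1\}$, draw a Poisson number of \emph{atoms} with mean
\[
 \Lambda_{l,\chi}(\theta)=\frac{\kappa\gamma_l}{2N}\,\mathcal E_\theta(\chi\tau v_l).
\]
Each atom receives an independent amplitude $t$, uniform on $[\tau/2,\tau]$, and adds $\chi t$ to entry $l$ of an initially zero vector $u\in\R^N$. Finally, let $\omega$ be uniform on $[L,2L]^T$ and independent of everything else. Extending $\theta$ and $\omega$ by zeros, set
\begin{equation}\label{eq:prior}
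 x^*=\omega-\beta\theta+u,\qquad\text{so that}\qquad
 b=A\omega+Z,\quad Z=A(u-\beta\theta)+\varepsilon .
\end{equation}

\begin{lemma}\label{lem:prior}
We have $\Prob(x^*\notin\X)\le C/L$ and $\sum_{j\in T}\Prob(u_j\ne0)\le se^{-L/2}$.
\end{lemma}

\begin{proof}
Let $n_l$ be the number of atoms at $l$, and let $n=\sum_ln_l$. Almost surely $S=T\cup\{l:n_l\ge1\}$, so $|S|\ge s/2$. Moreover, $n\le\eta s$ implies $|S|\le s$. By \eqref{eq:moments}, \eqref{eq:wick} and \eqref{eq:k1},
\[
 \E n=\kappa\av\gamma\le\frac{\eta s}2,\qquad
 \operatorname{Var}n=\E n+\kappa^2\av\gamma\gamma'\big(\cosh(\tau^2\rho)-1\big)\le\frac{\eta s}2+\frac{C\kappa^2}L .
\]
Chebyshev's inequality gives $\Prob(n>\eta s)\le2/(\eta s)+C/L\le C/L$.

Next, $\sum_l\E n_l^2\le\E n+5\kappa^2e^{\tau^2}/N\le s$. Therefore $\E\|x^*\|_2^2\le3(4L^2+\beta^2+\tau^2)s\le18L^2s$, and $\Prob(\|x^*\|_2>B)\le18/L^2$.

Finally, $\Prob(u_j\ne0)\le\kappa\gamma_j/N$, and $\sum_{j\in T}\gamma_j\le\sqrt{5sN}$ by Cauchy--Schwarz. This gives the second claim.
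\end{proof}

We take $\mathcal D$ to be the law of $x^*$ conditioned on $\X$. Conditioning changes $\E h_S$ by at most $C/L$, so it suffices to prove \eqref{eq:main} for the unconditioned signal \eqref{eq:prior}.

\subsection{The atoms hide the perturbation}
Let $q_\theta$ be the density of $Z$ given $\theta$, and let $\partial_j$ denote the derivative in $\theta_j$. The next lemma is the core of the proof. It says that $Z$ carries almost no information about a typical entry of $\theta$.

\begin{lemma}\label{lem:hide}
We have $\sum_{j\in T}\E\|\partial_jq_\theta\|_{L^1}\le Cs/\sqrt L$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard normal density on $\R^m$, and let $\mu_\theta$ be the law of $A(u-\beta\theta)$ given $\theta$. Then $q_\theta=\mu_\theta*\varphi$. The parameter $\theta$ enters through the shift $-\beta A\theta$ and through finitely many Poisson means, so $\theta\mapsto q_\theta$ is continuously differentiable in $L^1$.

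The derivative of a Poisson expectation in its mean is the expected effect of adding one atom. We also have
\[
 \varphi(z-a)=\varphi(z)\mathcal E_z(a),\qquad
 \nabla\varphi(z)=-z\varphi(z),\qquad
 \partial_j\Lambda_{l,\chi}=\chi\tau v_{lj}\Lambda_{l,\chi}.
\]
These identities give $\partial_jq_\theta=\mu_\theta*\big(D_j(\theta,\cdot)\varphi\big)$, where
\begin{align*}
 D_j(\theta,z)&=-\beta\langle a_j,z\rangle+\kappa\tau\,\E_t\av_l\gamma_lv_{lj}X_l,\\
 X_l&=\frac12\sum_{\chi=\pm1}\chi\,\mathcal E_\theta(\chi\tau v_l)\big(\mathcal E_z(\chi ta_l)-1\big),
\end{align*}
and $\E_t$ averages over one amplitude $t$. Convolution with a probability measure contracts $L^1$. Hence $\E\|\partial_jq_\theta\|_{L^1}\le\E|D_j|$, where from now on $\theta$ and $z$ are independent standard normal vectors.

Put $\Psi_l=X_l-t\langle a_l,z\rangle$. Since $\E_tt=3\tau/4$ and $\av_l\gamma_lv_{lj}a_l=Fw_j/\sqrt{sm}$, the definition of $\beta$ gives
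\begin{equation}\label{eq:split}
 D_j=\beta\langle Fw_j-a_j,z\rangle+D_j',\qquad D_j'=\kappa\tau\,\E_t\av_l\gamma_lv_{lj}\Psi_l .
\end{equation}
By Lemma~\ref{lem:T}, the second moments of the first term sum over $j\in T$ to at most $\beta^2m/L^3\le s/L$.

For fixed $t$, the identities \eqref{eq:wick} yield
\[
 \E X_lX_{l'}=\sinh(\tau^2\rho+t^2G)-\sinh(\tau^2\rho),\qquad
 \E\big[X_l\,t\langle a_{l'},z\rangle\big]=t^2G .
\]
Consequently,
\[
 \E\Psi_l\Psi_{l'}=\sinh(\tau^2\rho+t^2G)-\sinh(\tau^2\rho)-t^2G
 =\int_0^{t^2G}\big(\cosh(\tau^2\rho+y)-1\big)\,dy .
\]
The modulus of this integral is at most $\tau^2|G|\big(\cosh(\tau^2|\rho|+\tau^2|G|)-1\big)$. We now use Jensen's inequality in $t$, the identity $\sum_{j\in T}v_{lj}v_{l'j}=\rho_{ll'}$ and \eqref{eq:k2} to get
\[
 \sum_{j\in T}\E(D_j')^2\le\kappa^2\tau^2\,\E_t\av\gamma\gamma'\rho\;\E\Psi_l\Psi_{l'}
 \le\kappa^2\tau^4\frac{C}{sL^3}\le\frac{Cs}L .
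\]
Together with \eqref{eq:split}, this shows $\sum_{j\in T}\E D_j^2\le Cs/L$. The claim follows by Cauchy--Schwarz.
\end{proof}

\subsection{From indistinguishability to hitrates}
We need one elementary fact about a scalar location problem.

\begin{lemma}\label{lem:scalar}
Let $\|a\|_2\le1$. Let $\omega_0$ be uniform on an interval $I$ of length $\ell$, and let $\varepsilon\sim\mathcal N(0,I_{m\times m})$ and $\xi\sim\mathcal N(0,1)$, all three independent. For every measurable $\psi:\R^m\to\R$ and every $\beta_0\ge0$,
\[
 \Prob\big(|\psi(\omega_0a+\varepsilon)-\omega_0+\beta_0\xi|\le r\big)
 \le p\Big(r\big/\sqrt{1+\beta_0^2}\Big)+1/\ell .
\]
\end{lemma}

\begin{proof}
Write $\varepsilon=\xi'a+\varepsilon'$ with independent $\xi'\sim\mathcal N(0,1)$ and $\varepsilon'\sim\mathcal N(0,I_{m\times m}-aa^T)$, and condition on $\varepsilon'$. The estimate becomes a function $\tilde\psi$ of $y=\omega_0+\xi'$. The event $y\notin I$ has probability at most $\E|\xi'|/\ell\le1/\ell$. On the event $y\in I$, extend the integration over $\omega_0$ to all of $\R$. This bounds the remaining probability by
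\[
 \frac1\ell\int_I\Prob\big(|\tilde\psi(y)-y+\xi'+\beta_0\xi|\le r\big)\,dy
 \le p\Big(r\big/\sqrt{1+\beta_0^2}\Big),
\]
since among intervals of a given length the centered one has the largest Gaussian measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H_j=\{|f_j(b)-x_j^*|\le r\}$, $p_0=p(r)$ and $p_1=p(r/\sqrt{1+\beta^2})$.

\emph{Step 1: the entries in $T$.} Fix $j\in T$. Unless $u_j\ne0$, the event $H_j$ coincides with
\begin{equation}\label{eq:event}
 |f_j(A\omega+Z)-\omega_j+\beta\theta_j|\le r .
\end{equation}
Let $\theta'$ be $\theta$ with its $j$-th entry replaced by an independent copy. Drawing $Z$ from $q_{\theta'}$ instead of $q_\theta$ changes the probability of \eqref{eq:event} by at most $\E\|q_\theta-q_{\theta'}\|_{L^1}$. A point $y$ lies between $\theta_j$ and $\theta_j'$ with probability $2\Phi(y)(1-\Phi(y))\le e^{-y^2/2}$. Integrating $\partial_jq$ between these two values therefore gives
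\[
 \E\|q_\theta-q_{\theta'}\|_{L^1}\le\sqrt{2\pi}\,\E\|\partial_jq_\theta\|_{L^1}.
\]
After the replacement, $Z=Y+\varepsilon$ with $Y$ independent of $(\omega,\theta_j,\varepsilon)$. Condition on $Y$ and on the other entries of $\omega$. Lemma~\ref{lem:scalar} with $\beta_0=\beta$ bounds the probability of \eqref{eq:event} by $p_1+1/L$. Summing over $j$ and using Lemmas~\ref{lem:prior} and~\ref{lem:hide}, we obtain
\begin{equation}\label{eq:step1}
 \sum_{j\in T}\Prob(H_j)\le|T|\,p_1+Cs/\sqrt L .
\end{equation}

\emph{Step 2: the whole support.} Let $\mathcal F$ be generated by $\theta$ and by the positions and signs of the atoms. It determines $S$ almost surely. Put $\pi_j=\Prob(H_j\mid\mathcal F)$.

Given $\mathcal F$, every entry $x_j^*$ with $j\in S$ has an independent summand that is uniform on an interval of length at least $\tau/2$. This summand is $\omega_j$ if $j\in T$, and the signed amplitude of one atom otherwise. Condition on all other amplitudes and entries of $\omega$, and apply Lemma~\ref{lem:scalar} with $\beta_0=0$. This gives $\pi_j\le\bar p:=p_0+2/\tau$ for all $j\in S$. All terms $\bar p-\pi_j$ are thus nonnegative, and
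\[
 \bar p-\E[h_S\mid\mathcal F]=\frac1{|S|}\sum_{j\in S}(\bar p-\pi_j)
 \ge\frac{\mathbf 1_{\{|S|\le s\}}}{s}\sum_{j\in T}(\bar p-\pi_j).
\]
Take expectations and use \eqref{eq:step1}, Lemma~\ref{lem:prior} and $|T|\ge(1-\eta)s$. The result is
\[
 \bar p-\E h_S\ge(1-\eta)(p_0-p_1)-C/\sqrt L .
\]
Since $2/\tau\le C/\sqrt L$ and $\beta^2\ge c\eta^2sL^2/m$, this is \eqref{eq:main}.
\end{proof}

\section{Conclusion}
For a fixed matrix satisfying \eqref{eq:A}, with $m\ge s\ge\log^{24}(N/s)$ and $N/s\to\infty$, intervals of the usual radius can attain the nominal hitrate on the support of every sparse signal only if $m\gg s\log^2(N/s)$. Neither depth nor training data lowers this requirement. For Gaussian matrices, the debiased LISTA attains it and has the optimal order of radius.

The constants are not optimized, and the hard distribution depends on $A$. The result therefore does not predict the numerical values in \cite{hoppe}, which concern $N=1000$ and signals drawn independently of the matrix. We leave open whether \eqref{eq:A} can be dropped, which matters for very sparse matrices, and what the exact threshold is for Hadamard matrices.

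\end{document}
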